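# Tied Normal Regression: which priors on the true $x$ values leave a straight-line fit unbiased?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a straight line is fitted to data with known Gaussian errors in both variables, a Gaussian prior on the true $x$ values, with fitted mean and width, is asymptotically unbiased even if those values are not Gaussian. We ask which other families of priors are unbiased for every true distribution of finite, non-zero variance. When all points have the same error bars, we prove that a mixture of any fixed number of Gaussians has this property, provided that the Gaussians share one width. If the intrinsic scatter is positive and the best-fitting mixture is unique and non-degenerate, its likelihood-ratio regions also have the correct asymptotic coverage, and two or more components determine the slope strictly more precisely than one.

For non-zero slope and intrinsic scatter we prove three converses. The standard mixture, with a separate width for each of two or more components, is biased for some true distributions. A closed family that is always unbiased, and is regular away from the equal-width mixtures, contains only equal-width mixtures. Finally, if the error bars may vary between points (independently of $x$), then among regular families with finite moments only Gaussians are always unbiased.

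## 1. Introduction

Errors on the independent variable turn line fitting into a latent variable problem. Each point has an unobserved true $x$ value, and integrating these out requires a prior whose shape is rarely known. One would like the fitted line not to depend on guessing that shape correctly.

Bartlett & Desmond (2023, hereafter BD) compare several ways of doing this. They show that an infinite uniform prior and the profile likelihood are biased. A Gaussian prior with fitted mean and width, which they call Marginalised Normal Regression (`mnr`), instead has no asymptotic bias for constant error bars, whatever the true distribution. The only reliable priors they find are mixtures of one or more Gaussians. They also report something unexpected: in their mock tests, adding Gaussians sometimes makes the bias worse.

Mixtures are normally justified by approximation, since enough Gaussians can imitate any distribution (Carroll, Roeder & Wasserman 1999; Richardson et al. 2002; Kelly 2007; Sereno 2016). This cannot explain the success of `mnr`, which need not resemble the truth at all. We therefore ask whether its exact unbiasedness survives the addition of a second Gaussian and, more generally, which families of priors possess it.

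Existing theory covers the two extremes. For one Gaussian the likelihood involves only two moments of the data, and its robustness is classical (Gourieroux, Monfort & Trognon 1984; Fuller 1987; Anderson & Amemiya 1988). For a fully nonparametric prior there is no misspecification (Kiefer & Wolfowitz 1956; Murphy & van der Vaart 1996; Franssen, Nguyen & van der Vaart 2024). One can also replace the likelihood by estimating equations designed to tolerate an unknown distribution (Bickel & Ritov 1987; Stefanski & Carroll 1987; Tsiatis & Ma 2004). Huang, Stefanski & Davidian (2006) formalise robustness to the latent model and give diagnostics for it. We know of no result that decides it for a mixture likelihood of fixed order, or that characterises the robust families.

There are related results in source separation. Fiorentini & Sentana (2023) study the consistency of misspecified Gaussian mixture likelihoods, using the fact that a fitted mixture reproduces the mean and variance. Risk, Matteson & Ruppert (2019) prove local consistency for misspecified non-Gaussian component analysis. Our problem has an extra constraint, which turns out to decide the matter: no fitted component can be narrower than the measurement noise.

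We show that this constraint never binds if the components share one width, and that the likelihood then has its global maximum at the true line. We call this method *Tied Normal Regression* (`tied`). With separate widths the constraint can bind, and the fit is then biased.

The first step counts zeros of exponential sums, an established technique for mixtures (e.g. Lindsay & Roeder 1992). Its closest precedent is Proposition 3.1 of Balanov & Bendory (2026). That result implies that, when the truth is a finite mixture with known common width, an imperfect stationary fit is improved by broadening. Our Lemma 2 extends this conclusion to any mixing distribution of finite variance, for which their gradient function may be infinite.

Section 2 sets up the problem. Section 3 treats constant error bars and Section 4 varying ones, and Section 5 concludes. The proofs are in the appendices.

## 2. The problem and the candidate priors

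### 2.1 Setup

The true values $x_{\rm t}$ are drawn independently from a distribution $F$ with mean $m$ and variance $V$. Throughout, "every $F$" means every $F$ with $0<V<\infty$. We observe $N$ independent copies of

$$x_{\rm o}=x_{\rm t}+\sigma_xZ_1,\qquad y_{\rm o}=Ax_{\rm t}+B+sZ_2,\qquad s^2\equiv\sigma_y^2+\sigma_{\rm int}^2,$$

where $Z_1,Z_2$ are standard normals, independent of each other and of $x_{\rm t}$. The parameters are $\theta=(A,B,\sigma_{\rm int}^2)\in\mathbb R^2\times[0,\infty)$. As in BD, tildes denote true values, hats denote estimates and $\langle\cdot\rangle$ denotes a sample mean.

The error bars $(\sigma_x,\sigma_y)$ are known and positive. They are drawn, independently of everything else, from a finite list of levels with probabilities $\rho_i$. We call this list the *design*. Constant error bars correspond to a single level.

### 2.2 Separating the line from the prior

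Let $\varphi_t$ be the centred normal density of variance $t$, and define

$$v=s^2+A^2\sigma_x^2,\qquad c=\frac{A\sigma_x^2}{v},\qquad t=\frac{\sigma_x^2s^2}{v},$$

$$R=y_{\rm o}-Ax_{\rm o}-B,\qquad T=x_{\rm o}+cR.$$

The map $(x_{\rm o},y_{\rm o})\mapsto(T,R)$ has unit Jacobian. Under $\theta$, the variables $R$ and $T-x_{\rm t}$ are independent centred normals with variances $v$ and $t$. This is the usual reduction by sufficiency (Stefanski & Carroll 1987). With a prior $G$ on $x_{\rm t}$, the likelihood of one point is therefore

$$\varphi_v(R)\,g_t(T),\qquad g_t\equiv G*\varphi_t. \tag{1}$$

Write $\ell_N(\theta,G)$ for the sample mean of its logarithm and $L(\theta,G)$ for the expectation. For a family of priors $\mathcal G$, put

$$L_{\mathcal G}(\theta)=\sup_{G\in\mathcal G}L(\theta,G).$$

For given $F$, $\tilde\theta$ and design, we call $\mathcal G$ *unbiased* if $\tilde\theta$ maximises $L_{\mathcal G}$, and *biased* otherwise.

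### 2.3 Gaussian mixtures

The families of most interest consist of the priors

$$G=\sum_{k=1}^K\nu_k\,\mathcal N(\mu_k,w_k^2),\qquad \nu_k\ge0,\quad\sum_k\nu_k=1,\quad w_k\ge0.$$

We call this family `free`; it is the mixture used by Kelly (2007) and BD. Imposing $w_1=\dots=w_K=w$, with $w$ still fitted, gives `tied`. Both reduce to `mnr` when $K=1$.

## 3. Constant uncertainties

### 3.1 Tied widths

**Theorem 1.** *Suppose that the error bars are constant. For every $K\ge1$, every $\tilde\theta$ and every $F$, the `tied` family is unbiased and $\tilde\theta$ is the only maximiser of $L_{\mathcal G}$. If $(\hat\theta,\hat G)$ maximises $\ell_N$ over all $\theta$ and all `tied` priors, exactly or to within $o(1)$, then $\hat\theta\to\tilde\theta$ almost surely.*

The number of components stays fixed, $F$ need not be close to a mixture, and the parameters are not confined to a bounded set.

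The proof (Appendix A) combines two facts. Let $\mathcal M_K$ be the set of densities of mixtures of at most $K$ Gaussians with a common variance $h>0$.

First, at a wrong $\theta$ the variable $T$ is an affine function of $\tilde T$ plus independent Gaussian noise. Such noise cannot increase the advantage of a mixture over a single Gaussian, so the extra components help most at the true line.

Second, the best fit to $\tilde T$ in $\mathcal M_K$ always has $h\ge\tilde t$. It therefore comes from a genuine prior, with $w^2=h-\tilde t$.

### 3.2 Uncertainties on the fit

A misspecified likelihood usually has the wrong width even if it peaks in the right place. That does not happen here. In this subsection $v$, $c$ and $t$ take their true values.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\tilde\sigma_{\rm int}>0$ and that $F$ has more than $K$ support points. Suppose also that the maximiser $g_*$ of $\mathbb E\log g(\tilde T)$ over $\mathcal M_K$ is unique and has $K$ distinct components of positive weight. Put $\psi=-g_*'/g_*$, $I=\mathbb E\,\psi(\tilde T)^2$ and*

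$$\mathsf H(I)=\frac1v\begin{pmatrix}m^2+V-t+t^2I&m&c(1-tI)\\ m&1&0\\ c(1-tI)&0&\dfrac1{2v}+c^2I\end{pmatrix}. \tag{2}$$

*Then the maximum-likelihood estimate satisfies*

$$\sqrt N(\hat\theta-\tilde\theta)\Rightarrow\mathcal N\big(0,\mathsf H(I)^{-1}\big),\qquad 2N\Big[\sup_{\theta,G}\ell_N(\theta,G)-\sup_G\ell_N(\tilde\theta,G)\Big]\Rightarrow\chi^2_3.$$

*Moreover, $I=1/(V+t)$ if $K=1$, and $I>1/(V+t)$ if $K\ge2$.*

Inverting Eq. (2), the asymptotic variance of $\sqrt N(\hat A-\tilde A)$ is

$$v\left[V+t-\frac{2\sigma_x^2-t^2I}{1+2(\sigma_x^2-t)I}\right]^{-1}. \tag{3}$$

For $K=1$ this is the classical $v(V+2\sigma_x^2-t)/V^2$ (Fuller 1987). It is strictly decreasing in $I$, so under the hypotheses of Theorem 2 `tied` with $K\ge2$ is strictly more precise than `mnr`, however poorly it describes $F$.

The gain can be large. When the true values lie in $K$ narrow clumps and the $y$ scatter is small, so that $t\to0$ and $I\to\infty$, the ratio of the two variances tends to $1+2\sigma_x^2/V$.

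### 3.3 Free widths and other priors

For the converse we need a notion of a smooth finite-dimensional family that allows a parameter to sit on a boundary. We call $\mathcal G$ *regular at $G_0$* if some weakly open neighbourhood of $G_0$ in $\mathcal G$ is the homeomorphic image $\eta\mapsto G_\eta$ of a box $(-1,1)^{d_1}\times[0,1)^{d-d_1}$, with $G_0$ at $\eta=0$, and the following hold for $g_{\eta,t}=G_\eta*\varphi_t$ and every $t>0$.

- **(R1)** Each $G_\eta$ has finite variance, and its support has an accumulation point in $\mathbb R$.
- **(R2)** The function $\log g_{\eta,t}(u)$ is $C^2$ in $\eta$. Its first two $\eta$-derivatives are bounded by some $M_t(u)\ge1$ of polynomial growth with $\int M_t^2\sup_\eta g_{\eta,t}<\infty$.
- **(R3)** For each $\eta$, the $d$ functions $\partial_{\eta_j}\log g_{\eta,t}$ are linearly independent.

**Theorem 3.** *Fix constant error bars and $\tilde\theta$ with $\tilde A\ne0$ and $\tilde\sigma_{\rm int}>0$. If $\mathcal G$ is unbiased for every $F$ and is regular at $G_0$, then $G_0=G_1*\mathcal N(0,r)$ for some $G_1\in\mathcal G$ and $r>0$.*

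Thus it must be possible to deconvolve each regular member slightly without leaving the family. This excludes most familiar priors.

**Corollary.** *Fix constant error bars and $\tilde\theta$ as in Theorem 3.*

*(a) For every $K\ge2$ there is an $F$, which may be taken to have a smooth density, for which `free` is biased. Almost surely, its maximum-likelihood estimate eventually stays a fixed distance from $\tilde\theta$.*

*(b) Consider a location–scale family whose members have all moments finite and whose support has an accumulation point. If it is unbiased for every $F$, it is the Gaussian family.*

*(c) Call $D*\mathcal N(0,w^2)$ an equal-width mixture if $w\ge0$ and the support of $D$ has no accumulation point. Suppose that $\mathcal G$ is weakly closed and is regular at each member that is not an equal-width mixture. If $\mathcal G$ is unbiased for every $F$, then all its members are equal-width mixtures.*

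By (a), enlarging an unbiased family can make it biased. In our example the likelihood at the true line increases as the intrinsic scatter is lowered. Part (b) covers the finite uniform prior with fitted endpoints, a type of prior that BD left unexamined. Part (c) gives a precise form of their finding that only Gaussian mixtures work, with the amendment that the widths must agree.

## 4. Extension to varying uncertainties

With one error level, the fitted prior can adapt to the one noise variance $\tilde t$. With several levels a single prior must serve for all of them, which is much more restrictive.

**Theorem 4.** *Fix $\tilde\theta$ with $\tilde A\neq0$ and $\tilde\sigma_{\rm int}>0$. Suppose that $\mathcal G$ is unbiased for every $F$ and every design with at most two levels. If $\mathcal G$ is regular at $G_0$ and all moments of $G_0$ are finite, then $G_0$ is Gaussian. In particular, for every $K\geq2$, `tied` is biased for some $F$ and some two-level design.*

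The Gaussian family does meet the requirement, by a classical argument. Its log-likelihood is quadratic in the data, so $L$ depends on $F$ only through $m$ and $V$. We may therefore replace $F$ by $\mathcal N(m,V)$. The model is then correct, and $\tilde\theta$ maximises $L_{\mathcal G}$ for any design.

## 5. Discussion and Conclusion

For non-zero slope and intrinsic scatter, the table shows which mixtures are unbiased for every true $x$ distribution.

| Prior | Constant error bars | All designs |
|---|---|---|
| One Gaussian (`mnr`) | yes | yes |
| $K\ge2$, one width (`tied`) | yes | no |
| $K\ge2$, separate widths (`free`) | no | no |

Flexibility alone therefore does not protect against bias. With constant error bars, tying the widths keeps the guarantee of `mnr` and, under the conditions of Theorem 2, improves on its precision. When the error bars vary, Theorem 4 supports BD's preference for one Gaussian on grounds other than simplicity.

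Three extensions would be useful. First, our counterexamples are small perturbations of members of the fitted family, and the design in Theorem 4 uses a small fraction of points with large errors. They prove that bias exists, but they do not determine how large it can be or show that it causes the trends in BD's mock tests. Second, our results concern the likelihood at large $N$, and say nothing about hyperpriors in small samples. Third, the zero counting in Appendix C is one-dimensional, and we do not know whether Theorem 1 holds for several independent variables with a tied covariance matrix.

## Appendix A. Consistency and variance calculations

In this appendix the error bars are constant. Put $S=\operatorname{Var}\tilde T=V+\tilde t$ and

$$W=\big((\tilde T-m)/\sqrt S,\ \tilde R/\sqrt{\tilde v}\big).$$

The components of $W$ are independent and standardised, and $W_2$ is normal. For any $\theta$, the standardised version of $T$ is $n\cdot W$ for some unit vector $n$.

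We use the following form of Wald's argument (Ferguson 1996, Theorem 16(b)).

**(W)** Let $f(z,\xi)\in[-\infty,C]$ be measurable in the observation $z$ and continuous in $\xi$, which ranges over a compact metric space. Then $\mathbb Ef(\cdot,\xi)$ is upper semicontinuous in $\xi$, and almost surely $\limsup_N\sup_\xi\langle f(\cdot,\xi)\rangle\le\max_\xi\mathbb Ef(\cdot,\xi)$.

### A.1 The best projection

**Lemma 1.** *Let $M=\sup_{g\in\mathcal M_K}\mathbb E\log g(W_1)$. This supremum is attained, and $\mathbb E\log g(n\cdot W)\le M$ for all unit vectors $n$ and all $g\in\mathcal M_K$. Almost surely,*

$$\limsup_N\ \sup_{n,g}\ \langle\log g(n\cdot W)\rangle\le M.$$

*Proof.* If $n_2=0$, the inequality holds because $\mathcal M_K$ is closed under reflection. Otherwise define

$$g^\dagger(u)=\int\varphi_{n_2^2}(u-n_1u')\,g(u')\,du'.$$

This lies in $\mathcal M_K$: its means are $n_1\mu_k$ and its common variance is $n_1^2h+n_2^2$. The identity $\varphi_1(u)\varphi_{n_2^2}(u'-n_1u)=\varphi_1(u')\varphi_{n_2^2}(u-n_1u')$ gives

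$$\mathbb E\Big[\frac g{\varphi_1}(n\cdot W)\,\Big|\,W_1\Big]=\frac{g^\dagger}{\varphi_1}(W_1).$$

Since $\mathbb E\log\varphi_1$ is the same for all standardised variables, Jensen's inequality yields $\mathbb E\log g(n\cdot W)\le\mathbb E\log g^\dagger(W_1)\le M$.

We now compactify. Each $n\cdot W$ has an independent normal summand of variance at least $\tilde t/S$. Hence there is $\delta>0$ such that $n\cdot W$ falls in any interval of length $2\delta$ with probability at most $1/(4K)$. By the Glivenko–Cantelli theorem for strips, the corresponding sample fractions are eventually all at most $1/(2K)$. At least half of the points are then at distance at least $\delta$ from every mean. Both the expectation and the sample mean of $\log g(n\cdot W)$ are therefore at most

$$-\tfrac12\log(2\pi h)-\frac{\delta^2}{4h}.$$

This tends to $-\infty$ as $h\to0$ or $h\to\infty$, so we may confine $h$ to a compact subinterval of $(0,\infty)$.

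Let the means range over $[-\infty,\infty]$, with a component at infinity contributing zero. Then (W) applies. Moving infinite means back to the origin never decreases $g$, and strictly increases it if they carry positive weight. So $M$ is attained in $\mathcal M_K$ and is the maximum over the compactified set. ∎

### A.2 Proof of Theorem 1

Put $z=\operatorname{Var}(R)/v$ and $C=\operatorname{Cov}(R,T)$. The unit Jacobian gives $\operatorname{Var}R\,\operatorname{Var}T=\tilde vS+C^2$. Hence

$$\mathbb E\log\varphi_v(R)-\tfrac12\log\operatorname{Var}T=-\tfrac12\log(2\pi e\,\tilde vS)-\Delta(\theta),$$

where

$$2\Delta(\theta)=\frac{(\mathbb ER)^2}{v}+(z-1-\log z)+\log\Big(1+\frac{C^2}{\tilde vS}\Big). \tag{4}$$

All three terms are non-negative, and they vanish at $\tilde\theta$.

For a `tied` prior, $g_t\in\mathcal M_K$, and $\mathcal M_K$ is closed under affine maps. Standardising $T$ in Eq. (1) and applying Lemma 1 gives

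$$L(\theta,G)\le L_*-\Delta(\theta),\qquad L_*\equiv M-\tfrac12\log(2\pi e\,\tilde vS). \tag{5}$$

By Lemma 1, a best fit $g_*\in\mathcal M_K$ to $\tilde T$ exists. By Lemma 2 (Appendix C), its common variance is at least $\tilde t$. Thus $g_*=G_**\varphi_{\tilde t}$ for a `tied` prior $G_*$, and $L(\tilde\theta,G_*)=L_*$.

Next we show that $\Delta(\theta_j)\to0$ forces $\theta_j\to\tilde\theta$. Along such a sequence $z\to1$ and $C\to0$. Since

$$C=\operatorname{Cov}(R,x_{\rm o})+c\operatorname{Var}R=(\tilde A-A)V+A\sigma_x^2(z-1),$$

we obtain $A\to\tilde A$. Then $\operatorname{Var}R\to\tilde v$, so $v\to\tilde v$ and $\sigma_{\rm int}^2\to\tilde\sigma_{\rm int}^2$. Finally $\mathbb ER\to0$ gives $B\to\tilde B$. In particular, $\tilde\theta$ is the unique maximiser of $L_{\mathcal G}$.

For the sample statement, the second-moment matrix of $(1,W)$ converges almost surely to the identity. Hence $\langle R^2\rangle\ge(1-\epsilon_N)\mathbb ER^2$ for all $\theta$ simultaneously, with $\epsilon_N\to0$. Lemma 1 then gives, uniformly in $(\theta,G)$,

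$$\ell_N(\theta,G)\le L_*-\Delta_N(\theta)+o(1).$$

Here $\Delta_N$ is Eq. (4) with $(\mathbb ER)^2$ and $z$ multiplied by $1-\epsilon_N$. As $\ell_N(\tilde\theta,G_*)\to L_*$, any near-maximiser has $\Delta_N(\hat\theta)\to0$. Each term of Eq. (4) then tends to zero, so $\hat\theta\to\tilde\theta$. ∎

### A.3 Proof of Theorem 2

*Local coordinates.* Put $a=A-\tilde A$. Using $x_{\rm o}=\tilde T-\tilde c\tilde R$, we have for $\theta$ near $\tilde\theta$

$$T=\beta\,(\tilde T+\zeta\tilde R)-c(B-\tilde B),\qquad\beta=1-ca,\qquad\zeta=\frac{c(1+a\tilde c)-\tilde c}{\beta}.$$

At $\tilde\theta$ we have $\zeta=0$ and $\nabla\zeta=(t,0,-c)/v$. Let $\eta$ collect the weights, means and common variance of the density $g_\eta\in\mathcal M_K$ that the model assigns to $\tilde T+\zeta\tilde R$. The log-likelihood of one point becomes

$$\log\varphi_v(R)-\log\beta+\log g_\eta(\tilde T+\zeta\tilde R). \tag{6}$$

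Let $\eta_*$ correspond to $g_*$. Lemma 2 gives $h>\tilde t$ strictly, so every $(\theta,\eta)$ near $(\tilde\theta,\eta_*)$ comes from a `tied` prior.

By Section A.2, any near-maximiser has $n\to(1,0)$, and its standardised mixture satisfies $\langle\log g(n\cdot W)\rangle\to M$. At $n=(1,0)$, the value $M$ is attained in the compactified set only by the standardised $g_*$. Apply (W) with $n$ close to $(1,0)$ and the mixture parameters outside a neighbourhood of those of $g_*$. This shows that, after ordering the means, $\hat\eta\to\eta_*$. The same holds for the fit $\hat\eta_0$ with $\theta$ fixed at $\tilde\theta$. In particular, both maxima are eventually attained.

*Score and curvature.* The density $g_*$ is stationary under shifts, under dilations and under changes of $h$. Since $\partial_hg=g''/2$ and $g''/g=\psi^2-\psi'$, these three conditions read

$$\mathbb E\psi(\tilde T)=0,\qquad\mathbb E\,\tilde T\psi(\tilde T)=1,\qquad\mathbb E\psi'(\tilde T)=\mathbb E\psi(\tilde T)^2=I. \tag{7}$$

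The Cauchy–Schwarz inequality gives $I\ge1/S$. Equality holds exactly when $\psi$ is linear, that is, when $K=1$.

The $\theta$-gradient of Eq. (6) at $(\tilde\theta,\eta_*)$ is

$$U=\frac1v\Big(\tilde R\,[\tilde T-t\psi(\tilde T)],\ \ \tilde R,\ \ \frac{\tilde R^2-v}{2v}+c\tilde R\,\psi(\tilde T)\Big).$$

By Eq. (7) and the independence of $\tilde R$ and $\tilde T$, it has mean zero and covariance $\mathsf H(I)$. From Eq. (2),

$$\mathsf H(I)=\mathsf H(1/S)+v\,(I-1/S)\,\nabla\zeta\,\nabla\zeta^{\rm T}. \tag{8}$$

This is positive definite, because the three components of $U$ are linearly independent when $\psi(u)=(u-m)/S$.

Minus the expected $\theta$-Hessian of Eq. (6) is $\mathsf J+v\,\mathbb E\psi'(\tilde T)\,\nabla\zeta\nabla\zeta^{\rm T}$. Here $\mathsf J$ comes from the first two terms and depends on $F$ only through $m$ and $V$. To find it, take $F$ Gaussian and $K=1$. The model is then correct, so the information identity gives $\mathsf J+(v/S)\nabla\zeta\nabla\zeta^{\rm T}=\mathsf H(1/S)$. By Eqs. (7) and (8), minus the expected Hessian therefore equals $\mathsf H(I)$ for general $F$ too.

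*Expansion.* Replacing $\eta_*$ by a nearby $\eta$ changes the score at $\tilde\theta$ by $-\tilde R\,(\psi_\eta-\psi)(\tilde T)\nabla\zeta$. This has mean zero for every $\eta$. It is also Lipschitz in $\eta$, with a square-integrable constant of order $|\tilde R|(1+|\tilde T|)$. Its sample mean is therefore $o_P(N^{-1/2})$ along any random $\eta_N\to\eta_*$ (van der Vaart 1998, Example 19.7 and Lemma 19.24).

The second $\theta$-derivatives of Eq. (6) are locally bounded by a multiple of $1+\tilde T^2+\tilde R^2$, so they obey a uniform law of large numbers. Hence, whenever $(\theta_N,\eta_N)\to(\tilde\theta,\eta_*)$ in probability,

$$Q_N(\theta_N,\eta_N)\equiv N\big[\ell_N(\theta_N,\eta_N)-\ell_N(\tilde\theta,\eta_N)\big]=q^{\rm T}Y_N-\tfrac12q^{\rm T}\mathsf Hq+o_P(1+|q|^2).$$

Here $\mathsf H=\mathsf H(I)$, $q=\sqrt N(\theta_N-\tilde\theta)$ and $Y_N=\sqrt N\langle U\rangle\Rightarrow\mathcal N(0,\mathsf H)$.

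The estimate $\hat\theta$ maximises $Q_N(\cdot,\hat\eta)$. Comparison with $q=0$ shows that $\hat q=O_P(1)$. Comparison with $q=\mathsf H^{-1}Y_N$ then shows that $\hat q=\mathsf H^{-1}Y_N+o_P(1)$.

Finally, the likelihood-ratio statistic lies between $2Q_N(\hat\theta,\hat\eta_0)$ and $2Q_N(\hat\theta,\hat\eta)$. Both equal $Y_N^{\rm T}\mathsf H^{-1}Y_N+o_P(1)$. ∎

## Appendix B. Bias calculations

Throughout, $\tilde A\ne0$ and $\tilde\sigma_{\rm int}>0$. We write $c_i\neq0$ and $t_i$ for the true values of $c$ and $t$ at level $i$.

We need one elementary bound. Let $\xi\sim G$ and $u=\xi+\sqrt tZ$, where $G([-b,b])\ge1/2$. Then $g_t(u)\ge\varphi_t(|u|+b)/2$, and $r^n\varphi_t(r)$ decreases for $r\geq\sqrt{nt}$. Splitting the posterior integral at $|u-\xi|=|u|+b+\sqrt{nt}$ gives

$$\mathbb E\big[|u-\xi|^n\,\big|\,u\big]\le3\big(|u|+b+\sqrt{nt}\big)^n. \tag{9}$$

In particular, $g_t^{(n)}/g_t=O(1+|u|^n)$. We also use two standard facts about functions of polynomial growth: convolution with $\varphi_t$ is injective on them, and it makes them real-analytic.

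### B.1 A necessary condition

Let $\mathcal G$ be regular at $G_0$. Write $g_t=G_0*\varphi_t$, $\psi_t=-g_t'/g_t$ and $\lambda_t=\nabla_\eta\log g_{\eta,t}|_{\eta=0}$. Define the functions

$$\Lambda=\sum_i\rho_i\,\varphi_{t_i}*\lambda_{t_i},\qquad k_B=\sum_i\rho_ic_i\,\varphi_{t_i}*\psi_{t_i},\qquad k_\sigma=\sum_i\frac{\rho_ic_i^2}2\,\varphi_{t_i}*\frac{g_{t_i}''}{g_{t_i}}.$$

These are the conditional means, given $x_{\rm t}$, of the scores for $\eta$, $B$ and $\sigma_{\rm int}^2$ at $(\tilde\theta,G_0)$. Indeed, differentiating the logarithm of Eq. (1) at fixed $G_0$, with $\partial t/\partial\sigma^2_{\rm int}=c^2$, gives the last two scores as

$$\frac Rv+c\,\psi_t(T),\qquad\frac{R^2-v}{2v^2}+\frac cvR\,\psi_t(T)+\frac{c^2}2\frac{g_t''}{g_t}(T).$$

Each of $\Lambda$, $k_B$ and $k_\sigma$ has mean zero under $G_0$. Let $k$ denote either $k_B$ or $k_\sigma$.

**Claim.** *Suppose that a bounded function $f$ satisfies $\int f\,dG_0=0$ and $\int fk\,dG_0\ne0$, and that $\int f\Lambda_j\,dG_0$ is zero for $j\le d_1$ and non-positive for $j>d_1$. Then $\mathcal G$ is biased for $F=(1+\epsilon f)G_0$, for all small $\epsilon>0$.*

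*Proof.* Up to a constant, $L(\tilde\theta,G)$ equals

$$-\sum_i\rho_i\,{\rm KL}(p_i\,\|\,G*\varphi_{t_i}),\qquad p_i=F*\varphi_{t_i},$$

and $|p_i/g_{t_i}-1|\le\epsilon\|f\|_\infty$. We show that $G_0$ maximises this exactly.

By (R2), the Hessian of $\eta\mapsto L(\tilde\theta,G_\eta)$ is continuous in $(\epsilon,\eta)$. At $(0,0)$ it is minus the Fisher information, so it is negative definite by (R3). The function is therefore concave on a fixed smaller box for all small $\epsilon$. Its gradient at $\eta=0$ is $\epsilon\int f\Lambda\,dG_0$, so by hypothesis $\eta=0$ is its maximum on that box.

Priors outside the smaller box satisfy $\|G*\varphi_{t_1}-g_{t_1}\|_1\ge\delta$ for some fixed $\delta>0$. Otherwise their characteristic functions would give a sequence converging weakly to $G_0$. By Pinsker's inequality, their divergence is bounded away from zero as $\epsilon\to0$, whereas that of $G_0$ is $O(\epsilon^2)$.

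Hence $L_{\mathcal G}(\tilde\theta)=L(\tilde\theta,G_0)$. But one partial derivative of $L(\cdot,G_0)$ at $\tilde\theta$ equals $\epsilon\int fk\,dG_0\ne0$, the differentiation being justified by Eq. (9). So $\tilde\theta$ does not maximise $L_{\mathcal G}$. ∎

Now suppose that $\mathcal G$ is unbiased for every $F$. By the Claim, every bounded $f$ that annihilates $1,\Lambda_1,\dots,\Lambda_d$ in $L^1(G_0)$ also annihilates $k$. Thus $k$ is a linear combination of these functions, $G_0$-almost everywhere. Taking means removes the constant. By (R1) and analyticity,

$$k=a\cdot\Lambda\quad\text{on all of }\mathbb R,\text{ for some }a\in\mathbb R^d. \tag{10}$$

### B.2 Proof of Theorem 3

With one level, the same reasoning and (R3) show that $1,\Lambda_1,\dots,\Lambda_d$ are linearly independent in $L^1(G_0)$. For each $j>d_1$ we may therefore choose a bounded $f$ of mean zero with $\int f\Lambda_l\,dG_0=-\delta_{jl}$ for all $l$. The Claim then forces $a_j=0$ in Eq. (10).

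Take $k=k_\sigma$ and remove the convolution. The argument applies at every point of the face $\eta_{d_1+1}=\dots=\eta_d=0$, since $\mathcal G$ is regular there too. On that face, after rescaling the coefficients,

$$\tfrac12g_{\eta,t}''=\sum_{j\le d_1}a_j(\eta)\,\partial_{\eta_j}g_{\eta,t}.$$

The left-hand side is non-zero, so $d_1\ge1$. Evaluate the identity at $d_1$ points $u_l$ for which the matrix $\partial_{\eta_j}g_{0,t}(u_l)$ is invertible. This shows that $a(\eta)$ is continuous near $0$.

By Peano's theorem, the equation $d\eta/dr=-a(\eta)$, $\eta(0)=0$, has a solution in the face for small $r>0$. Along it $\partial_rg=-g''/2$. Taking Fourier transforms, which (R2) permits, the characteristic function of $G_{\eta(r)}$ is $e^{r\omega^2/2}$ times that of $G_0$. Hence $G_0=G_{\eta(r)}*\mathcal N(0,r)$. ∎

### B.3 Proof of the Corollary

*(a)* Consider a mixture with $K$ distinct means, positive weights and at least one positive width. We check that `free` is regular there, with the weights, means and $w_k^2$ as coordinates. The same check applies to `tied`.

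The support is $\mathbb R$, and the derivatives of $\log g_{\eta,t}$ are bounded by polynomials, so (R1) and (R2) hold. Non-zero polynomial multiples of distinct Gaussian densities are linearly independent, as one sees by comparing their decay at $+\infty$. This gives (R3) and identifiability. Finally, weak convergence to such a mixture implies convergence of the parameters up to labelling, because a component that vanished or escaped would leave fewer than $K$ in the limit.

Now take $G_0$ with $w_1=0$ and the other widths positive. It has an atom, so it is not a Gaussian convolution, and Theorem 3 shows that `free` is biased for some $F$.

Explicitly, $g_t''/2$ is the sum of the derivatives of $g_t$ with respect to the $w_k^2$. Choose $f$ so that $\int f\Lambda_j\,dG_0$ is $-1$ for the coordinate $w_1^2$ and zero for the others. The Claim then applies, with $\partial L/\partial\sigma_{\rm int}^2=-\epsilon c^2<0$.

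For the sample statement, let $\bar{\mathcal G}$ be the vague closure of the family among sub-probability measures. It is compact, and each of its elements is bounded above by a member of $\mathcal G$. We have $L(\theta_1,G_0)>L_{\mathcal G}(\tilde\theta)$ for some $\theta_1$. By upper semicontinuity, $L(\theta_1,G_0)$ exceeds the maximum of $L$ over $\bar{\mathcal G}$ and a small closed ball about $\tilde\theta$. By (W), $\hat\theta$ eventually lies outside that ball.

Lastly, replace $F$ by $F*\mathcal N(0,r)$. At $r=0$, $L(\theta_1,G_0)$ is continuous in $r$ by dominated convergence. The maximum of $L(\tilde\theta,\cdot)$ over $\bar{\mathcal G}$ is upper semicontinuous in $r$, by compactness and Fatou's lemma. The strict inequality, and hence both conclusions, persist for small $r>0$.

*(b)* Let the family consist of the laws of $a+b\xi$ with $b>0$. Convergence of types gives the homeomorphism, and Eq. (9) with the finiteness of the moments gives (R2). A linear relation between the two scores would force the characteristic function of $\xi$ to be that of a point mass, so (R3) holds.

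By Theorem 3, $\xi$ has the law of $a+b\xi+\sqrt rZ$ for some $r>0$. Comparing variances gives $b<1$. The cumulants of order $n\ge3$ satisfy $\kappa_n=b^n\kappa_n$ and so vanish. Hence $\xi$ is Gaussian.

*(c)* Given $G\in\mathcal G$, consider the set of $r\ge0$ for which $G=G^{(r)}*\mathcal N(0,r)$ with $G^{(r)}\in\mathcal G$. It is bounded, since the characteristic function of $G$ is non-zero near the origin. It is closed, by Lévy's continuity theorem and the closedness of $\mathcal G$.

At the largest such $r$, Theorem 3 shows that $\mathcal G$ is not regular at $G^{(r)}$. So $G^{(r)}$ is an equal-width mixture, and therefore so is $G$. ∎

### B.4 Proof of Theorem 4

*A finite-dimensional span.* Fix a first error level and write $\Lambda^t=\varphi_t*\lambda_t$. For the one-level design, Eq. (10) with $k=k_B$ gives $\psi_{t_1}=e\cdot\lambda_{t_1}$ for some $e\in\mathbb R^d$. Multiplying by $g_{t_1}$ and convolving with $\varphi_{t-t_1}$, we find $\psi_t=e\cdot\lambda_t$ for all $t\ge t_1$.

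Add a second level with $\sigma_x=\sigma_y=\varsigma$ and probability $\rho$. Its value $t$ is continuous in $\varsigma$ and tends to infinity. Its value $c_2$ is strictly monotonic in $\varsigma$, so $c_2\ne c_1$ for all large $\varsigma$. Eq. (10) now reads

$$(1-\rho)c_1\,e\cdot\Lambda^{t_1}+\rho c_2\,e\cdot\Lambda^t=a_\rho\cdot\big[(1-\rho)\Lambda^{t_1}+\rho\Lambda^t\big].$$

With $b_\rho=(a_\rho-c_1e)/[\rho(c_2-c_1)]$, this becomes

$$\varphi_t*\psi_t=b_\rho\cdot\big[(1-\rho)\Lambda^{t_1}+\rho\Lambda^t\big].$$

The components of $\Lambda^{t_1}$ are linearly independent. Evaluation at $d$ suitable points therefore shows that $b_\rho$ converges as $\rho\to0$. Consequently, for all large $t$, the function $\varphi_t*\psi_t$ lies in the fixed $d$-dimensional space spanned by the components of $\Lambda^{t_1}$.

*Cumulants.* For $n\ge2$ define

$$m_n(t)=\int(\varphi_t*\psi_t)^{(n)}\,dG_0=\int\psi_t^{(n)}g_t,$$

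which is finite by Eq. (9). Choose a basis for the span of the functions $\varphi_t*\psi_t$ from among those functions. Expanding in this basis shows that the $m_n$, as functions of large $t$, span a space of dimension at most $d$.

Let $\xi\sim G_0$ and $u=\xi+\sqrt tZ$. Then

$$\log g_t(u)=-\frac{u^2}{2t}+\log\int e^{u\xi/t-\xi^2/2t}\,dG_0(\xi)+{\rm const}.$$

Hence $\psi_t^{(n)}(u)=-t^{-(n+1)}\kappa_{n+1}(\xi\mid u)$ for $n\geq2$, where $\kappa_{n+1}(\xi\mid u)$ is a posterior cumulant.

As $t\to\infty$, the posterior weight of a point $\xi'$ is proportional to $\exp[-(Z+(\xi-\xi')/\sqrt t)^2/2]$. This is at most one and tends to a limit independent of $\xi'$. The posterior moments therefore converge almost surely to those of $G_0$. They are bounded in every $L^p$, $p<\infty$, by Jensen's inequality. It follows that

$$t^{n+1}m_n(t)\to-\kappa_{n+1}(G_0).$$

The $m_n$ with $\kappa_{n+1}(G_0)\ne0$ decay at different rates, so they are linearly independent. Thus $G_0$ has only finitely many non-zero cumulants. Its moments are then generated by the exponential of a polynomial, and its characteristic function has the same form. Marcinkiewicz (1939) proved that such a polynomial has degree at most two, so $G_0$ is Gaussian.

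For $K\ge2$, `tied` is regular at non-Gaussian members (Section B.3), so it is biased for some $F$ and some design with at most two levels. By Theorem 1, that design has two levels. ∎

## Appendix C. Properties of equal-width fits

**Lemma 2.** *Let $p=F*\varphi_t$, and let $g$ maximise $\int p\log g$ over $\mathcal M_K$. Then the common variance of $g$ satisfies $h\ge t$. The inequality is strict if $F$ has more than $K$ support points.*

*Proof.* Choose units in which $h=1$. After merging components and dropping empty ones, $g$ has $J\le K$ distinct means $\mu_k$, with weights $\nu_k>0$.

Suppose that the lemma fails. Then $t\ge1$ and $p=F_1*\varphi_1$, where $F_1=F*\mathcal N(0,t-1)$ is not concentrated on the points $\mu_k$.

*Stationarity.* Write $g=\varphi_1E$, with $E(u)=\sum_k\alpha_ke^{\mu_ku}$ and $\alpha_k>0$. Put $r_k=\alpha_ke^{\mu_ku}/E$. Stationarity in the weights, the means and $h$ gives

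$$\int p\,r_k=\nu_k,\qquad\int p\,r_k\,(u-\mu_k)=0,\qquad\sum_k\int p\,r_k\,(u-\mu_k)^2=1.$$

The same equations hold with $g$ in place of $p$. Since $\sum_kr_k=1$, the difference $p-g$ is orthogonal to each $r_k$, to each $ur_k$ and to $u^2$.

Define

$$f=\frac{p-g}{\varphi_1},\qquad\mathcal D=\prod_{k=1}^J\Big(\frac d{du}-\mu_k\Big)^2.$$

The kernel of $\mathcal D$ is spanned by the $2J$ functions $e^{\mu_ku}$ and $ue^{\mu_ku}$. Hence

$$\int f\,q\,\frac{\varphi_1}E\,du=0\qquad\text{for all }q\in\ker\mathcal D+\mathbb R\,u^2E. \tag{11}$$

*Positivity.* We have $f(u)=\int e^{\xi u-\xi^2/2}\,dF_1(\xi)-E(u)$, so

$$\mathcal Df=\int\prod_k(\xi-\mu_k)^2\,e^{\xi u-\xi^2/2}\,dF_1(\xi)>0.$$

Also

$$\mathcal D(u^2E)=2\sum_k\alpha_k\,e^{\mu_ku}\prod_{j\ne k}(\mu_k-\mu_j)^2>0.$$

*Counting zeros.* By Rolle's theorem, each factor $d/du-\mu$ lowers the number of real zeros of a function, counted with multiplicity, by at most one. This has two consequences.

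1. A function $q$ with $\mathcal Dq>0$ has at most $2J$ zeros.
2. A non-zero function annihilated by a product of $n+1$ such factors has at most $n$ zeros.

Suppose that $f$ changes sign at only $n<2J$ points. The kernel of a product of $n+1$ factors of $\mathcal D$ contains a non-zero $q$ vanishing at those points. By (2), these zeros are simple and $q$ has no others. Then $fq$ has one sign, contradicting Eq. (11). Together with (1), this shows that $f$ has exactly $2J$ distinct zeros $u_1,\dots,u_{2J}$.

By (2), elements of $\ker\mathcal D$ can interpolate arbitrary values at these points. So there is a function $q\in u^2E+\ker\mathcal D$ that vanishes at all of them. Since $\mathcal Dq>0$, it has no other zeros.

If $f$ and $q$ had opposite signs at some point, a combination of them with positive coefficients would vanish there as well. That combination would have $2J+1$ zeros and a positive image under $\mathcal D$, contradicting (1). Hence $fq>0$ away from the $u_j$, which contradicts Eq. (11). ∎
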